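# The Number of Single-Kernel Problems Needed for Learning Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Most algorithms for learning a combination of $p$ base kernels are *wrappers*: they repeatedly train a standard predictor with a fixed kernel and then adjust the combination weights. This paper determines how many such calls are needed in the worst case. For $L_2$ regularization the answer is $p^{1/5}$, and for $L_q$ regularization it is $p^{1/(2q+1)}$, up to logarithmic factors. For $q>1$, we give an iterative algorithm that reaches relative error $\epsilon$ in $\tilde O(p^{1/(2q+1)}\log(1/\epsilon))$ calls, for any convex loss and any base kernels. For $q=1$, it needs $\tilde O(p^{1/3}\epsilon^{-2/3}+1/\epsilon)$ calls. We then prove that none of these exponents of $p$ can be improved, even for an approximation within a factor of two. The lower bound holds for randomized algorithms that make polynomially many calls in parallel in each round and inspect training points of their choice. It applies to support vector machines with an exact solver and to kernel ridge regression with a solver of inverse-polynomial accuracy.

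## 1 Introduction

Learning the kernel from data (Lanckriet et al., 2004) has a statistical cost and a computational cost. The dependence of the first on the number $p$ of base kernels has been analyzed in detail (Srebro & Ben-David, 2006; Cortes et al., 2010). This paper is about the second.

The usual approach is to reuse an existing solver for support vector machines (SVMs) or kernel ridge regression (KRR). One trains with the current combination, measures the contribution of each base kernel to the solution, and updates the weights. The update may use cutting planes (Sonnenburg et al., 2006), gradients (Rakotomamonjy et al., 2008), level sets (Xu et al., 2008), or a closed formula (Xu et al., 2010; Kloft et al., 2011). For KRR with $L_2$ regularization, Cortes et al. (2009) proposed an interpolated fixed-point iteration. They observed convergence in 10 to 15 calls but did not give a bound. Generic cutting-plane methods need about $p$ calls (Vaidya, 1996). It is natural to ask whether a number of calls independent of $p$, or logarithmic in $p$, always suffices.

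We show that it does not, and we determine the correct order. For $L_q$ regularization and any fixed accuracy it is
$$\tilde\Theta\big(p^{1/(2q+1)}\big),$$
where the tilde hides logarithmic factors. In the formulation of Cortes et al. (2009), with an $L_2$ ball of radius $\Lambda\ge1$ centered at the all-ones vector, it is $\tilde\Theta(\min\{p,\Lambda^2\}^{1/5})$.

The upper bound comes from a small change to the closed-form update: a weight may increase freely but may decrease only slowly, and never below a floor. For $q>1$ the convergence is linear. The rate does not depend on the loss, the sample size, or the conditioning of the kernels, and no orthogonality is assumed.

The closest earlier results concern the reduction of $\ell_s$ regression to weighted least squares. The exponent $1/3$ first appeared in the width reduction technique of Christiano et al. (2011). It was extended to regression by Chin et al. (2013) and Ene and Vladu (2019). Bullins (2018) obtained the exponent $1/5$ for $s=4$. Adil et al. (2019) obtained $(s-2)/(3s-2)$ in general, which equals $1/(2q+1)$ for $s=2q/(q-1)$. Further developments are due to Jambulapati et al. (2022), Ene et al. (2025) and, for block norms, Manoj and Patel (2026). These results are stated for least squares subproblems. Those with a $\log(1/\epsilon)$ dependence also modify the linear term or the constraints between calls, which a wrapper cannot do. Our analysis borrows from width reduction the idea of counting separately the few iterations in which an important weight is far too small. It obtains the same exponent for every convex loss while changing only the weights.

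To our knowledge, no polynomial lower bound was previously known for wrappers. Ours uses a chain, as is classical for first-order and parallel optimization (Nemirovski, 1994; Nesterov, 2004), and hides its links behind random indices, as in Carmon et al. (2021). Here, however, each call solves an entire learning problem and can traverse arbitrarily many known links at once. We show that it traverses only logarithmically many unknown ones.

Section 2 states the optimization problem. Section 3 describes its solution and our algorithm. Section 4 contains the convergence analysis, with some proofs deferred to the appendix, and Section 5 the lower bound.

## 2 Optimization Problem

Let $\mathbf K_1,\dots,\mathbf K_p$ be the positive semidefinite Gram matrices of the base kernels on a sample of size $m$ with labels $\mathbf y$. Write $v_k(\boldsymbol\alpha)=\boldsymbol\alpha^\top\mathbf K_k\boldsymbol\alpha$. In dual form, training with the kernel $\sum_k\mu_k\mathbf K_k$ is the problem
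$$F(\boldsymbol\mu)=\max_{\boldsymbol\alpha\in\mathbb R^m}L(\boldsymbol\alpha,\boldsymbol\mu),\qquad L(\boldsymbol\alpha,\boldsymbol\mu)=G(\boldsymbol\alpha)-\sum_{k=1}^p\mu_kv_k(\boldsymbol\alpha).\tag{1}$$

For KRR, $G(\boldsymbol\alpha)=2\boldsymbol\alpha^\top\mathbf y-\lambda\|\boldsymbol\alpha\|^2$. For SVMs without offset, $G(\boldsymbol\alpha)=2\boldsymbol\alpha^\top\mathbf y$ if $0\le y_i\alpha_i\le C$ for all $i$, and $G(\boldsymbol\alpha)=-\infty$ otherwise. The hard-margin case is $C=\infty$. In general, $G$ is obtained from the Fenchel conjugate of a non-negative convex loss.

We assume only that $G$ is concave and upper semicontinuous, that $G(0)\ge0$, and that $L(\cdot,\boldsymbol\mu)$ has bounded superlevel sets whenever all $\mu_k>0$. A *solver* takes $\boldsymbol\mu$ and returns a maximizer in (1). A *$\xi$-accurate solver* returns some $\boldsymbol\alpha$ with $L(\boldsymbol\alpha,\boldsymbol\mu)\ge(1-\xi)F(\boldsymbol\mu)$.

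Given $q\ge1$, $\Lambda>0$ and $\boldsymbol\mu_0\ge0$, the kernel learning problem is
$$F^*=\min_{\boldsymbol\mu\in\mathcal M}F(\boldsymbol\mu),\qquad \mathcal M=\{\boldsymbol\mu_0+\boldsymbol\nu:\ \boldsymbol\nu\ge0,\ \|\boldsymbol\nu\|_q\le\Lambda\}.\tag{2}$$
Since $F$ is non-increasing, the restriction $\boldsymbol\nu\ge0$ does not affect $F^*$. Our bounds are expressed in terms of
$$P=\min\big\{p,\ \max\{1,(\Lambda/a)^q\}\big\},\qquad a=\min_k\mu_{0k},$$
with $P=p$ if $a=0$. Except in Section 5, we rescale the kernels and weights so that $\Lambda=1$.

## 3 Form of the Solution and Algorithm

By the minimax theorem (Sion, 1958), $L$ has a saddle point $(\boldsymbol\alpha^*,\mathbf u)$ with $\mathbf u=\boldsymbol\mu_0+\boldsymbol\nu^*\in\mathcal M$. We write
$$\zeta_k=\sqrt{v_k(\boldsymbol\alpha^*)},\qquad \Theta=\sum_k\nu_k^*\zeta_k^2.$$
The following lemma contains everything that we use about the loss.

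**Lemma 1.** *Let $\boldsymbol\mu,\boldsymbol\mu'\in\mathcal M$ have positive components and let $\boldsymbol\alpha$ maximize $L(\cdot,\boldsymbol\mu)$. Set $v_k=v_k(\boldsymbol\alpha)$, $z_k=\sqrt{v_k}$ and $\delta=F(\boldsymbol\mu)-F^*$. Then*
$$F(\boldsymbol\mu)-F(\boldsymbol\mu')\ge\sum_k\mu_kv_k(1-\mu_k/\mu_k'),\tag{3}$$
$$\sum_k(u_k-\mu_k)\zeta_k^2\le\delta\le\sum_k\big(2u_kz_k\zeta_k-u_k\zeta_k^2-\mu_kv_k\big).\tag{4}$$
*Furthermore, $\sum_k\mu_kv_k\le F(\boldsymbol\mu)$ and $\Theta\le F^*$.*

*Proof.* Fix any $\boldsymbol\alpha'$ and let $W=\sum_k\mu_kv_k(\boldsymbol\alpha-\boldsymbol\alpha')$. By the concavity of $G$, for $\theta\in(0,1)$,
$$F(\boldsymbol\mu)\ge L((1-\theta)\boldsymbol\alpha+\theta\boldsymbol\alpha',\boldsymbol\mu)\ge(1-\theta)F(\boldsymbol\mu)+\theta L(\boldsymbol\alpha',\boldsymbol\mu)+\theta(1-\theta)W.$$
Rearrange, divide by $\theta$, and let $\theta\to0$. With $z_k'=\sqrt{v_k(\boldsymbol\alpha')}$, the triangle inequality gives
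$$F(\boldsymbol\mu)\ge L(\boldsymbol\alpha',\boldsymbol\mu)+\sum_k\mu_k(z_k-z_k')^2.\tag{5}$$
If $\boldsymbol\alpha'$ maximizes $L(\cdot,\boldsymbol\mu')$, this reads
$$F(\boldsymbol\mu)-F(\boldsymbol\mu')\ge\sum_k\big[(\mu_k'-\mu_k)z_k'^2+\mu_k(z_k-z_k')^2\big].$$
Minimizing over $z_k'$ gives (3). The last display does not require positive weights. Taking $(\boldsymbol\alpha^*,\mathbf u)$ for each of the two pairs in turn gives the two sides of (4). The remaining claims follow from (5) with $\boldsymbol\alpha'=0$, applied at $\boldsymbol\mu$ and at $\mathbf u$. □

If $\boldsymbol\zeta=0$, then by (4) every positive $\boldsymbol\mu\in\mathcal M$ is optimal, so we assume $\boldsymbol\zeta\ne0$. The vector $\boldsymbol\nu^*$ maximizes $\sum_k\nu_k\zeta_k^2$ over the unit ball. Hence $\|\boldsymbol\nu^*\|_q=1$ and, for $q>1$,
$$\zeta_k^2=\Theta\,(\nu_k^*)^{q-1}.\tag{6}$$
For $q=1$, we have $\zeta_k^2=\Theta$ whenever $\nu_k^*>0$.

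Our algorithm maximizes the right-hand side of (3) subject to lower limits on the new weights. Let $\phi(x)=x^q/q$. For a multiplier $\tau>0$, let $x_k(\tau)$ be the minimizer over $x\ge0$ of the convex function
$$S_k(x)=\frac{\mu_k^2v_k}{\mu_{0k}+x}+\tau\phi(x).$$
When $\boldsymbol\mu_0=0$, this is $x_k(\tau)=(\mu_k^2v_k/\tau)^{1/(q+1)}$.

**Algorithm 1** Slow-Decrease Iterative Algorithm

> **Input:** an integer $n\ge2$ and levels $1/2\ge\sigma_0\ge\dots\ge\sigma_{J-1}>0$
> $\boldsymbol\nu\leftarrow p^{-1/q}\mathbf 1$
> **for** $j=0,\dots,J-1$ **do**
> &emsp;$\eta\leftarrow(\sigma_j/p)^{1/q}$
> &emsp;**repeat** $n$ times
> &emsp;&emsp;$\boldsymbol\mu\leftarrow\boldsymbol\mu_0+\boldsymbol\nu$ and $\boldsymbol\alpha\leftarrow\mathrm{Solver}(\boldsymbol\mu)$
> &emsp;&emsp;$v_k\leftarrow\boldsymbol\alpha^\top\mathbf K_k\boldsymbol\alpha$ and $\ell_k\leftarrow\max\{(1-1/n)\nu_k,\ \eta\}$ for all $k$
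> &emsp;&emsp;$\nu_k\leftarrow\max\{\ell_k,\ x_k(\tau)\}$ for all $k$, with $\tau>0$ such that $\|\boldsymbol\nu\|_q=1$
> **return** $\boldsymbol\mu_0+\boldsymbol\nu$

If $\mathbf v=0$, then $\boldsymbol\mu$ is optimal by (4) and is left unchanged. Otherwise a suitable $\tau$ exists by continuity, because $0<\ell_k\le\nu_k$. Finding it is a monotone one-dimensional search that does not involve the data. Without the limits $\ell_k$, and with $\boldsymbol\mu_0=0$, the update is that of Xu et al. (2010) and Kloft et al. (2011).

We call the $n$ iterations that share a level $\sigma$ a *block*. Throughout such a block, the definition of $P$ gives
$$\mu_k\ge\max\{a,\eta\}\ge(\sigma/P)^{1/q}.\tag{7}$$
At the starting point, $\mu_k\ge P^{-1/q}$. Maximizing the right-hand side of (4) over $z_k$ then bounds the initial gap:
$$\delta\le\sum_k\zeta_k^2(u_k-\mu_k)\frac{u_k}{\mu_k}\le(1+P^{1/q})\Theta\le2P\Theta.\tag{8}$$

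## 4 Convergence analysis

Let $q>1$ and set
$$\beta=\frac{q-1}{2q(q+1)}<\frac1{10},\qquad Z=\frac{12P}{\beta},\qquad n=\Big\lceil\frac{32}{\beta^2}(P\log Z)^{\frac1{2q+1}}\Big\rceil,\qquad A=\frac{\beta^2n}2\ge16.\tag{9}$$
We show that an iteration removes a fraction of order $1/n$ of the gap, unless it multiplies a weight that is far below its optimal value. Since weights decrease slowly, that second kind of progress is not undone within a block.

### 4.1 Bound for one iteration

**Proposition 1.** *Consider an iteration at level $\sigma$ that moves from $\boldsymbol\mu$ to $\boldsymbol\mu'$, with gaps $\delta$ and $\delta'$. Let*
$$V=\{k:\ \mu_k'\ge(1+\beta)\mu_k\ \text{ and }\ u_k>A\mu_k\}.$$
*Then $\delta'\le\delta$ and*
$$\delta\le n(\delta-\delta')+2\sigma\Theta+\frac1A\sum_{k\in V}\frac{u_k^2\zeta_k^2}{\mu_k}.\tag{10}$$

The proof is in Appendix A. Lemma 3 there also gives the following inequality for $x,y\ge0$ not both zero:
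$$\phi(y)-\phi(x)-\phi'(x)(y-x)\ge2\beta\max\{x,y\}^{q-2}(y-x)^2.\tag{11}$$

### 4.2 Bound for one block

**Proposition 2.** *Suppose that a block at level $\sigma$ starts with gap $\delta$, and that $\sigma=1/2$ or $\delta\le6\sigma\Theta$. Then its final gap satisfies $\delta'\le\frac34\delta+\frac23\sigma\Theta$.*

*Proof.* Let $\boldsymbol\mu^0,\dots,\boldsymbol\mu^n$ be the iterates of the block, and let $V_t$ be the set of Proposition 1 at iteration $t$. Define
$$U=\{k:\mu_k^0\le u_k/2\},\qquad\omega_k=(\nu_k^*)^q,\qquad\omega=\sum_{k\in U}\omega_k\le1.$$

*The set $U$ has small mass.* For $k\in U$ we have $u_k\le2\nu_k^*$ and $\nu_k^0\le\nu_k^*/2$. Both $\boldsymbol\nu^0$ and $\boldsymbol\nu^*$ have unit norm, so (4), (6) and (11) give
$$\delta\ge\Theta\sum_k\big[\phi(\nu_k^0)-\phi(\nu_k^*)-\phi'(\nu_k^*)(\nu_k^0-\nu_k^*)\big]\ge\beta\Theta\omega/2.$$
Under either hypothesis, it follows that $\omega\le12\sigma/\beta$. Together with (7), this yields
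$$\sum_{k\in U}u_k\zeta_k^2\le2\Theta\omega\le\frac{4\delta}\beta,\qquad\frac{u_k}{\mu_k^0}\le2\Big(\frac{Z\omega_k}\omega\Big)^{1/q}\quad(k\in U).\tag{12}$$

*Each index belongs to few sets $V_t$.* An iteration multiplies each weight by at least $1-1/n$, and $(1-1/n)^n\ge1/4$. Thus, if $k\in V_t$ after $i$ earlier occurrences in the block,
$$u_k/A>\mu_k^t\ge(1+\beta)^i\mu_k^0/4.\tag{13}$$
Hence $k\in U$, and $(1+\beta)^i\le Z$ by (12). Each $k$ therefore occurs at most $2\log(Z)/\beta$ times.

Let $N=\beta n/(4\log Z)$. Call $k\in U$ *heavy* if $\omega_k>\omega/N$, and call $t$ *good* if $V_t$ contains no heavy index. There are at most $N$ heavy indices, so at least $n/2$ iterations are good.

*The other indices contribute little.* By (13), $\sum_{t:\,k\in V_t}1/\mu_k^t\le5/(\beta\mu_k^0)$. By (12),
$$\frac1A\sum_{t\text{ good}}\ \sum_{k\in V_t}\frac{u_k^2\zeta_k^2}{\mu_k^t}\le\frac1A\cdot\frac5\beta\cdot2\Big(\frac ZN\Big)^{1/q}\cdot\frac{4\delta}\beta=\frac{80\,(48P\log Z)^{1/q}}{(\beta^2n)^{2+1/q}}\,n\delta\le\frac{n\delta}8.$$
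The last step uses (9) and $640\cdot48^{1/q}\le32^{2+1/q}$.

Now sum (10) over the good iterations. Since the gaps are non-increasing,
$$\frac n2(\delta'-2\sigma\Theta)\le n(\delta-\delta')+\frac{n\delta}8,$$
which is the claim. □

**Theorem 1.** *Let $q>1$ and $\epsilon\in(0,1)$. Run Algorithm 1 with $n$ as in (9) and*
$$j_0=\lceil4\log(2P)\rceil,\qquad\sigma_j=\tfrac12\big(\tfrac78\big)^{\max\{0,\,j-j_0\}},\qquad J=j_0+\lceil8\log(3/\epsilon)\rceil.$$
*Its output $\boldsymbol\mu\in\mathcal M$ satisfies $F(\boldsymbol\mu)\le(1+\epsilon)F^*$. The number of calls to the solver is*
$$O\Big(\big(P\log(2P)\big)^{\frac1{2q+1}}\log\frac{2P}\epsilon\Big),$$
*where the constant depends only on $q$.*

*Proof.* Let $\delta_j$ be the gap after $j$ blocks. By (8) and Proposition 2,
$$\delta_{j_0}\le(3/4)^{j_0}\,2P\Theta+\tfrac43\Theta\le3\Theta=6\sigma_{j_0}\Theta.$$
If $j\ge j_0$ and $\delta_j\le6\sigma_j\Theta$, then $\delta_{j+1}\le\frac{31}6\sigma_j\Theta\le6\sigma_{j+1}\Theta$. By induction, $\delta_J\le6\sigma_J\Theta\le\epsilon\Theta\le\epsilon F^*$. □

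The same algorithm with a constant level handles $L_1$ regularization (Appendix B).

**Theorem 2.** *Let $q=1$ and $\epsilon\in(0,1)$. With suitable parameters, Algorithm 1 finds $\boldsymbol\mu\in\mathcal M$ with $F(\boldsymbol\mu)\le(1+\epsilon)F^*$ in $\tilde O(p^{1/3}\epsilon^{-2/3}+1/\epsilon)$ calls.*

The solver does not have to be exact (Appendix C).

**Proposition 3.** *For each $q>1$ there is a constant $C_q$ such that Theorem 1 holds, with $2\epsilon$ in place of $\epsilon$ in the guarantee, for any $\xi$-accurate solver with $\xi\le(\epsilon/(2P))^{C_q}$.*

## 5 Lower bound

We prove the lower bound in a model that allows much more than Algorithm 1 uses.

**Definition 1.** *An $(R,Q)$-wrapper is a randomized algorithm with unlimited computation that knows $G$ and $\mathcal M$ and accesses the kernels in $R$ rounds. In each round it submits up to $Q$ requests of the following two kinds.*

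- *It reads a training point $i$, and receives the $i$th row of every $\mathbf K_k$.*
- *It calls the solver at any nonzero $\boldsymbol\mu\ge0$, not necessarily in $\mathcal M$. It receives $\boldsymbol\alpha$, together with the $i$th row of every $\mathbf K_k$ for all $i$ with $\alpha_i\ne0$.*

*It then outputs some $\hat{\boldsymbol\mu}\in\mathcal M$.*

In particular, a wrapper can compute $\mathbf K_k\boldsymbol\alpha$ and $v_k(\boldsymbol\alpha)$ for any linear combination $\boldsymbol\alpha$ of past solutions. It also knows all kernel values between the support vectors seen so far.

### 5.1 The instances

Let $\boldsymbol\mu_0=a\mathbf 1$ with $a\ge0$, and set
$$T=\lfloor P^{1/(2q+1)}\rfloor,\qquad h=a+\Lambda p^{-1/q},\qquad\bar\mu=\frac1p\sum_k\mu_k.$$
Note that $\bar\mu\le h$ on $\mathcal M$. Assume $T\ge2$, so that $T\le p/2$ and $h\le2\Lambda P^{-1/q}$.

Take $m=20p^2Q$ training points indexed by $0,\dots,m-1$. Let $i_0=0$. Draw distinct nonzero points $i_1,\dots,i_T$ and, independently, distinct kernel indices $k_1,\dots,k_T$, both uniformly at random. We call $(i_t,k_t)$ the $t$th *link* and define
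$$\mathbf E_{k_t}=(\mathbf e_{i_t}-\mathbf e_{i_{t-1}})(\mathbf e_{i_t}-\mathbf e_{i_{t-1}})^\top,$$
with $\mathbf E_k=0$ for all other $k$. The instance *truncated at $J$* keeps only the first $J$ of these matrices. Given $\boldsymbol\mu$, we write $c_t=\mu_{k_t}$, so that $c_t\le p\bar\mu$. Let $\kappa=1/(2p(p+2))$.

**The KRR instance.** Take $\mathbf y=\mathbf e_0$, $\lambda=h$ and $\mathbf K_k=\mathbf I/p+\mathbf E_k$. Any other $\lambda>0$ is obtained by rescaling the kernels. With $\mathbf w=\boldsymbol\alpha$ and $g=h+\bar\mu$,
$$L=2w_0-g\|\mathbf w\|^2-\sum_tc_t(w_{i_t}-w_{i_{t-1}})^2.\tag{14}$$

**The SVM instance.** Take a hard margin and all labels equal to $+1$. Any other labels are obtained by changing the signs of feature vectors. Let $\mathbf d=(1,1/p,\dots,1/p)^\top$, $\mathbf D=\mathrm{diag}(1,\kappa,\dots,\kappa)$, and
$$\mathbf K_k=\mathbf D^{-1}\big((\mathbf I+\mathbf d\mathbf d^\top)/p+\mathbf E_k\big)\mathbf D^{-1}.$$
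With $\boldsymbol\alpha=\mathbf D\mathbf w$ and $\mathbf w\ge0$,
$$L=2w_0+2\kappa\sum_{i\ne0}w_i-\bar\mu(\mathbf d^\top\mathbf w)^2-\bar\mu\|\mathbf w\|^2-\sum_tc_t(w_{i_t}-w_{i_{t-1}})^2.\tag{15}$$

We now show that in both cases, truncated or not, the output of the solver can be taken to maximize over $\mathbf w\ge0$ a function of the form
$$2bw_0-2f\sum_{i\ne0}w_i-g\|\mathbf w\|^2-\sum_tc_t(w_{i_t}-w_{i_{t-1}})^2,\qquad b\le1,\quad f\ge\xi\kappa,\quad g\ge\bar\mu.\tag{16}$$

For SVMs the solver is exact, and we set $\xi=1$ in all formulas. Let $s=\bar\mu\,\mathbf d^\top\mathbf w$ at the maximizer of (15). The optimality conditions of (15) are those of (16) with $b=1-s$, $f=s/p-\kappa$ and $g=\bar\mu$. The condition at point $0$ gives
$$1\le s+(\bar\mu+c_1)w_0\le(p+2)s.$$
Hence $f\ge\kappa$.

For KRR, we let the solver return the maximizer of (16) with $b=1$, $f=\xi\kappa$ and $g=h+\bar\mu$. To see that this solver is $\xi$-accurate, let $\mathbf w^\circ$ be the unique maximizer of (14). It is non-negative, since taking absolute values does not decrease (14). Summing its optimality conditions gives $\sum_iw_i^\circ=1/g$. Comparing with $\mathbf w^\circ$ in (16) shows that the returned vector has value at least $F(\boldsymbol\mu)-2f/g$ in (14). Testing multiples of $\mathbf e_0$ gives $F(\boldsymbol\mu)\ge1/((p+1)g)$, so $2f/g\le\xi F(\boldsymbol\mu)$.

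### 5.2 Bound on the progress of one call

**Lemma 2.** *Let $\mathbf w$ be the output of the solver on the instance truncated at $J$, and let $\rho_t=c_t/(c_t+\bar\mu)$. If*
$$p\prod_{1\le t<J}\rho_t\le\xi\kappa,$$
*then $\mathbf w$ is supported on $\{i_0,\dots,i_{J-1}\}$, and the call has the same answer on the full instance.*

*Proof.* By (16), $\mathbf w$ vanishes outside $\{i_0,\dots,i_J\}$. Abbreviate $w_{i_t}$ by $w_t$. We show by backward induction on $t\ge1$ that $w_t\le\rho_tw_{t-1}$. This is clear if $w_t=0$. Otherwise, stationarity gives
$$c_t(w_{t-1}-w_t)=f+gw_t+c_{t+1}(w_t-w_{t+1})\ge f+\bar\mu w_t,$$
where the term involving $c_{t+1}$ is absent for $t=J$. This proves the claim. It also shows that $w_J>0$ implies $c_Jw_{J-1}>f$.

If $w_0>0$, stationarity at $0$ gives $gw_0\le b\le1$. Thus $w_0\le1/\bar\mu$ in all cases, and
$$c_Jw_{J-1}\le p\prod_{t<J}\rho_t\le f.$$
Therefore $w_J=0$.

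The links beyond $J$ add non-positive terms to the objective of the solver, and these terms vanish at $\mathbf w$. So $\mathbf w$ remains its unique maximizer. Those links also leave the rows $i_0,\dots,i_{J-1}$ unchanged. □

### 5.3 Bound on the number of rounds

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $p,Q,R\ge1$, $q\ge1$, $\Lambda>0$ and $\boldsymbol\mu_0=a\mathbf 1$. There is a distribution over hard-margin SVM instances with $m=20p^2Q$ points on which every $(R,Q)$-wrapper with an exact solver satisfies, with probability at least $4/5$,*
$$\frac{F(\hat{\boldsymbol\mu})}{F^*}\ge\frac{c\,P^{1/(2q+1)}}{R\log(2pQ)}.$$
*For every $\xi\in(0,1)$, the same holds for KRR with some $\xi$-accurate solver, with $\log(2pQ/\xi)$ in place of $\log(2pQ)$.*

*Proof.* Let $r=\lceil1+3\log(20p^2Q/(\xi\kappa))\rceil$ and $J=Rr$. It suffices to prove $F(\hat{\boldsymbol\mu})/F^*\ge T/(234J)$. This is trivial if $J\ge T$, so assume $J<T$.

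*The wrapper sees at most $J$ links.* Consider the *ideal run*, in which the requests of round $j$ are answered from the instance truncated at $jr$. In this run, the requests of round $j$ depend only on the random seed and the first $(j-1)r$ links. Condition on these, and fix one request.

Suppose it is a call at $\boldsymbol\mu$. Given all earlier links, each further $k_t$ is uniform over at least $p/2$ indices. The conditional mean of $c_t$ is therefore at most $2\bar\mu$, and by Jensen's inequality that of $\rho_t$ is at most $2/3$. Hence
$$\mathbb E\prod_{t<jr}\rho_t\le(2/3)^{r-1}.$$
By Lemma 2 and Markov's inequality, the ideal answer differs from the true one with probability at most $(2/3)^{r-1}p/(\xi\kappa)\le1/(20pQ)$.

Suppose instead that it reads point $i$. The answers differ only if $i=i_t$ for some $t\ge jr$. This has probability at most $T/(m-T)\le1/(20pQ)$.

There are at most $RQ\le pQ$ requests. The true and ideal runs thus coincide with probability at least $19/20$.

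*The output has a large value.* The ideal output $\hat{\boldsymbol\mu}$ depends only on the seed and the first $J$ links, and its mean is at most $h$. By Markov's inequality, $\hat\mu_{k_{J+1}}\le20h$ with probability at least $9/10$. In that event, let $\mathbf w$ equal $x\ge0$ on $i_0,\dots,i_J$ and zero elsewhere. Then (14) is at least $2x-h(2J+22)x^2$, and (15) is at least $2x-h(J+25)x^2$. In both cases,
$$F(\hat{\boldsymbol\mu})\ge\frac1{26hJ}.$$

*The optimum is small.* Consider
$$\boldsymbol\mu=\boldsymbol\mu_0+\frac\Lambda2\Big(p^{-1/q}\mathbf 1+T^{-1/q}\sum_{t=1}^T\mathbf e_{k_t}\Big)\in\mathcal M.$$
It has $\bar\mu\ge h/2$. Since $T^{2+1/q}\le P^{1/q}\le2\Lambda/h$, it also has $c_t\ge hT^2/4$ for all $t$.

For any $\mathbf w$, let $\Gamma=\sum_t(w_{i_t}-w_{i_{t-1}})^2$. The Cauchy-Schwarz inequality gives $w_0^2\le2w_{i_t}^2+2T\Gamma$ for each $t$. Averaging over $t$ gives $w_0^2\le\frac2T\|\mathbf w\|^2+2T\Gamma$, and hence
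$$\bar\mu\|\mathbf w\|^2+\sum_tc_t(w_{i_t}-w_{i_{t-1}})^2\ge\frac{hT}8w_0^2.$$
So (14) is at most $8/(hT)$. With $X=\sum_{i\ne0}w_i$, the two additional terms of (15) total at most
$$2\kappa X-\bar\mu X^2/p^2\le\kappa^2p^2/\bar\mu\le1/(hT).$$
Thus $F^*\le9/(hT)$ in both cases, which completes the proof. □

Thus, with polynomially many requests per round, an approximation within a factor of two requires $\Omega(P^{1/(2q+1)}/\log p)$ rounds. For $q>1$, Algorithm 1 matches this up to logarithmic factors with one call per round, at any inverse-polynomial accuracy. For $q=1$ and $\boldsymbol\mu_0=0$, it matches it at any fixed accuracy.

## 6 Conclusion

Up to logarithmic factors, learning an $L_q$-regularized combination of $p$ kernels with a wrapper takes $p^{1/(2q+1)}$ rounds of single-kernel training. The exponent is $1/3$ for $L_1$ and $1/5$ for $L_2$, so $L_2$ regularization is provably the cheaper of the two in the worst case. One algorithm attains these exponents for every convex loss, and neither randomization nor polynomial parallelism improves them.

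The lower bound does not cover algorithms that alter the training problem or make a full pass over the base kernel matrices. For KRR, it does not cover solvers of infinite precision. We have not shown that the dependence on $\epsilon$ in Theorems 1 and 2 is optimal, and we have not tuned the constants or tested the algorithm experimentally.

## A Proof of Proposition 1

**Lemma 3.** *For $q>1$, $\theta\in[0,1]$, and $x,y\ge0$ not both zero,*
$$(1-\theta)\phi(x)+\theta\phi(y)-\phi((1-\theta)x+\theta y)\ge2\beta\,\theta(1-\theta)\max\{x,y\}^{q-2}(y-x)^2.$$
*Dividing by $\theta$ and letting $\theta\to0$ gives (11).*

*Proof.* By symmetry, assume $x\le y$. The left-hand side equals
$$(y-x)^2\int_0^1\min\{s(1-\theta),\theta(1-s)\}\,\phi''(x+s(y-x))\,ds.$$
If $q\le2$, then $\phi''\ge(q-1)y^{q-2}$ and the minimum integrates to $\theta(1-\theta)/2$. If $q\ge2$, then $\phi''\ge(q-1)(sy)^{q-2}$, the minimum is at least $\theta(1-\theta)s(1-s)$, and $\int_0^1s^{q-1}(1-s)\,ds=1/(q(q+1))$. □

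We first derive three relations that hold for all $q\ge1$. The new weight $\nu_k'$ minimizes $S_k$ over $[\ell_k,\infty)$, an interval containing $\nu_k$. Thus $d_k=S_k(\nu_k)-S_k(\nu_k')\ge0$. Since $\|\boldsymbol\nu\|_q=\|\boldsymbol\nu'\|_q$, inequality (3) gives $\sum_kd_k\le\delta-\delta'$. In particular, $\delta'\le\delta$.

Let $\tilde\nu_k=\max\{(1-\sigma)\nu_k^*,\eta\}$ and $\tilde u_k=\mu_{0k}+\tilde\nu_k$. Then $\sum_k\tilde\nu_k^q\le(1-\sigma)^q+\sigma\le1$. By (4),
$$\delta\le\sum_kB_k,\qquad B_k=2u_kz_k\zeta_k-u_k\zeta_k^2-\mu_kv_k+\tau\big(\phi(\nu_k)-\phi(\tilde\nu_k)\big).\tag{17}$$

Let $E_k=2\sigma\nu_k^*\zeta_k^2$, so that $\sum_kE_k=2\sigma\Theta$. From now on we fix $k$ and omit the index. We have $\tilde u\ge u/2$ and $u-\tilde u\le\sigma\nu^*$. Therefore, for every real $s$,
$$2us\zeta-u\zeta^2-\tilde us^2\le\zeta^2u(u-\tilde u)/\tilde u\le E.\tag{18}$$

Define $\psi(x)=v(x-\nu)-\tau(\phi(x)-\phi(\nu))$. Taking $s=z$ in (18) gives $B\le\psi(\tilde\nu)+E$. Finally, for every $x\ge\ell$,
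$$d\ge S(\nu)-S(x)=\psi(x)-\frac{v(x-\nu)^2}{\mu_0+x}.\tag{19}$$

Now let $q>1$. We distinguish two cases.

*Case 1: $v\le\tau(2\mu)^{q-1}$.* The maximizer of $\psi$ on $[\eta,\infty)$ is $\tilde x=\max\{\eta,(v/\tau)^{1/(q-1)}\}$. Let $M=\max\{\nu,\tilde x\}$. Then $M\le2\mu$ and $v\le\tau M^{q-1}\le2\tau\mu M^{q-2}$.

The point $x=\nu+(\tilde x-\nu)/n$ satisfies $x\ge\ell$ and $\mu_0+x\ge(1-1/n)\mu$. By (19) and Lemma 3,
$$d\ge\frac{\psi(\tilde x)}n+\frac{2\tau M^{q-2}(\tilde x-\nu)^2}n\Big[\beta\Big(1-\frac1n\Big)-\frac1{n-1}\Big]\ge\frac{\psi(\tilde x)}n.$$
Since $\tilde\nu\ge\eta$, we obtain $B\le nd+E$.

*Case 2: $v>\tau(2\mu)^{q-1}$.* Let $\hat x=x_k(\tau)$ and $\hat\mu=\mu_0+\hat x$. The equation $S'(\hat x)=0$ gives
$$\tau\hat\mu^{q+1}\ge\tau\hat x^{q-1}\hat\mu^2=\mu^2v>\tau2^{q-1}\mu^{q+1}.$$
Hence $\hat\mu/\mu\ge2^{(q-1)/(q+1)}\ge1+\beta$, and $\mu'=\hat\mu$. By the convexity of $\phi$,
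$$\tau(\phi(\nu)-\phi(\hat x))\ge\tau\hat x^{q-1}(\mu-\hat\mu)=\mu^2v(\mu-\hat\mu)/\hat\mu^2.$$
It follows that $d\ge\mu v(1-\mu/\hat\mu)^2\ge\beta^2\mu v/2$, that is, $A\mu v\le nd$.

Since $\tau\phi(\nu)\le\tau\mu^q\le\mu v$, we have $B\le2uz\zeta-u\zeta^2$. If $u\le A\mu$, this is at most $uv\le nd$. Otherwise $k\in V$, and
$$B\le2uz\zeta\le A\mu v+\frac{u^2\zeta^2}{A\mu}\le nd+\frac{u^2\zeta^2}{A\mu}.$$
Summing over $k$ in (17) proves (10). □

## B Proof of Theorem 2

Absorb the term $-\sum_k\mu_{0k}v_k(\boldsymbol\alpha)$ into $G$. This preserves the assumptions and the solver, so we may take $\boldsymbol\mu_0=0$. Then $\sum_ku_k=1$, $u_k\zeta_k^2=u_k\Theta$, and $x_k(\tau)=\mu_kz_k/\sqrt\tau$. Use the constant level $\sigma=\epsilon/1000$, so that $\eta=\sigma/p$, and set
$$H=\log(4p/\sigma),\qquad n=\big\lceil\max\{H/\sigma,\ (pH/\sigma^2)^{1/3}\}\big\rceil.$$
We keep the notation of Appendix A and bound $B$ in three cases.

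*Case (a): $v\le\tau$.* The function $\psi(x)=(\tau-v)(\mu-x)$ is non-increasing. Applying (19) at $x=\mu+(\eta-\mu)/n$ gives $d\ge\psi(\eta)/n-2\mu v/n^2$. Thus $B\le nd+2\mu v/n+E$.

*Case (b): $\tau<v\le4\tau$.* Here $\mu'/\mu=z/\sqrt\tau\in(1,2]$ and $B\le2uz\zeta-u\zeta^2-\tau\tilde u$. If $\sqrt\tau\ge8\zeta$, then $B\le0$, because $\tilde u\ge u/2$. Otherwise, (18) with $s=\sqrt\tau$ gives
$$B\le2u\zeta(z-\sqrt\tau)+E\le16u\Theta(\mu'/\mu-1)+E\le32u\Theta\log(\mu'/\mu)+E.$$

*Case (c): $v>4\tau$.* Here $\mu'>2\mu$ and $d=\mu(z-\sqrt\tau)^2\ge\mu v/4$. Thus
$$B\le2uz\zeta\le nd+\frac{4\Theta u^2}{n\mu}.$$

Consider a block with initial gap $\delta$ and final gap $\delta'$. Each weight stays in $[\eta,1]$, and its decreases amount to a factor of at most $4$ in total. The sum of its positive increments $\log(\mu'/\mu)$ is therefore at most $H$. In particular, each index is in case (c) at most $2H$ times, and the sum of $1/\mu$ over those times is at most $8/\eta$.

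At most $n/(4H)$ indices have $u_k>4H/n$. Hence in at least $n/2$ iterations none of them is in case (c). The other indices satisfy $\sum u_k^2\le4H/n$. Sum (17) over these iterations, using $\sum_k\mu_kv_k\le F^*+\delta_t$, where $\delta_t\ge\delta'$ is the current gap. This gives
$$\frac n2\Big(1-\frac2n\Big)\delta'\le n(\delta-\delta')+2n\sigma\Theta+2F^*+32H\Theta+\frac{128\,pH\Theta}{\sigma n^2}\le n(\delta-\delta')+164\,n\sigma F^*.$$
Since $n\ge4$, we obtain $\delta'\le\frac45\delta+132\sigma F^*$. By (8), after $J=O(\log(2p/\epsilon))$ blocks the gap is at most
$$\big(2p(4/5)^J+660\sigma\big)F^*\le\epsilon F^*.$$
The number of calls is $nJ$. □

## C Proof of Proposition 3

Let $z_k$ be computed from the returned vector and $z_k^\circ$ from an exact maximizer. The upper bound in (4) holds for $z_k$ with an additional term $\xi F(\boldsymbol\mu)$, by (5) applied at the saddle point. Applied at $\boldsymbol\mu$, inequality (5) gives $\sum_k\mu_k(z_k-z_k^\circ)^2\le\xi F(\boldsymbol\mu)$. By Lemma 1 and the Cauchy-Schwarz inequality,
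$$\sum_k\mu_k\,|z_k^2-(z_k^\circ)^2|\le3\sqrt\xi\,F(\boldsymbol\mu).$$
Since $|1-\mu_k/\mu_k'|\le1$, inequality (3) holds up to the same error.

If $3\sqrt\xi\,nJ\le1/2$, then by (8) all iterates satisfy $F(\boldsymbol\mu)\le6PF^*$. Both errors are then at most $e=18\sqrt\xi\,PF^*$. An iteration increases the gap by at most $e$, and (10) holds with an additional term $(n+1)e$. The last display in the proof of Proposition 2 becomes
$$\frac n2\big(\delta'-2\sigma\Theta-(2n+1)e\big)\le n(\delta-\delta'+ne)+\frac{n\delta}8,$$
so that $\delta'\le\frac34\delta+\frac23\sigma\Theta+2ne$.

As long as $2ne\le\sigma_j\Theta/12$, this is at most $\frac34\delta+\frac34\sigma_j\Theta$, which suffices for both steps in the proof of Theorem 1. If this condition first fails at block $j$, then either $j=0$ and $\delta_0\le2P\Theta\le96Pne$, or $j>j_0$ and $\delta_j\le6\sigma_j\Theta\le144ne$. In all cases, the final gap is at most
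$$\epsilon F^*+(144P+J)ne.$$
For a sufficiently large $C_q$, we have $3\sqrt\xi\,nJ\le1/2$ and this bound is at most $2\epsilon F^*$. □
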